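# Minimax Rates for Compressed Tensor Regression over Frobenius Balls, Uniformly in the Number of Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a scalar response can be predicted from a tensor covariate whose $N$ modes have been compressed to sizes $q_1,\dots,q_N$. The covariate and the coefficient have Frobenius norm at most one, and the noise is standard Gaussian. Suppose each projected mode shrinks by a factor of at least four. Then, for every data-independent mode-wise projection and every prediction rule based on $n$ observations, the worst-case squared Hellinger risk is at least a constant times
$$\min\Big\{1,\ \frac1{\min_m q_m}+\sqrt{\frac{1+\sum_m 1/q_m}{n}}\Big\}.$$
Gaussian projections attain this bound up to an absolute constant, using an averaged posterior predictive density under a covariate-dependent PARAFAC prior. The true coefficient need not have low rank. Prediction can therefore be consistent when the projection is far from preserving distances. Sparse three-point projections of fixed sparsity attain the same bound up to an additional term $\sum_m e^{-cq_m}$, and a term of this form is necessary.

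*Keywords:* Bayesian prediction, minimax lower bound, PARAFAC prior, random projection, tensor regression

## 1 Introduction

Random projection reduces the cost of a regression by replacing the covariates with a few random linear combinations. For vector covariates its statistical price is well understood. With bounded covariates and coefficients, projecting to dimension $q$ adds an approximation error of order at most $1/q$, so $q$ of order $\sqrt n$ retains the dimension-free rate $n^{-1/2}$ (Maillard and Munos, 2009; Kabán, 2014; Slawski, 2018). Guhaniyogi and Dunson (2015) developed the Bayesian version.

Casarin, Craiu and Wang (2026) extend this approach to tensors. They compress modes separately or in groups, and give the compressed coefficient either a Gaussian prior or a PARAFAC prior in the manner of Guhaniyogi et al. (2017). They support the method with distance-preservation bounds and posterior contraction theorems. This paper asks for the best rate that any method can achieve after such a compression.

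Earlier analyses of tensor sketches mainly control norms. This includes mode-wise embeddings (Iwen et al., 2021), Khatri–Rao sketches (Beretta and Musco, 2026), and tree or tensor-train sketches (Ahle et al., 2020; Rakhshan and Rabusseau, 2020; Cazeaux et al., 2026). In these analyses distortion accumulates over the modes, and the sketch widths must grow at least linearly with the order. The lower bounds of Ahle et al. (2020) and Bamberger et al. (2022) concern norm preservation by particular random matrices. They do not limit what a nonlinear procedure can learn from the sketch. To our knowledge, the minimax prediction rate has not been determined.

For covariates and coefficients in the unit Frobenius ball, this paper:

i) proves a lower bound for all data-independent mode-wise projections that shrink each projected mode fourfold, and for all prediction rules;

ii) shows that under Gaussian projections the approximation error is $O(1/\min_m q_m)$, whatever the number of modes;

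iii) constructs a PARAFAC prior whose averaged predictive density attains the lower bound, with no logarithmic loss;

iv) extends the upper bounds, with an additional exponential term, to the sparse projections used by Casarin et al. (2026).

Section 2 introduces the model, the approximation bound and the prior. Section 3 defines the predictive density. Section 4 states the minimax results, and Section 5 concludes. The proofs are in the appendices.

## 2 A Compressed Tensor Model

### 2.1 Preliminaries

Tensors are identified with vectors in $\mathbb R^{p_0}\otimes\mathbb R^{p_1}\otimes\cdots\otimes\mathbb R^{p_N}$, where $N\ge1$. This space has dimension $p=\prod_m p_m$. We write $\|\cdot\|$ for the Frobenius norm, and $\|x\|_\Sigma^2=x^\top\Sigma x$ for positive semidefinite $\Sigma$. A tensor has PARAFAC rank at most $D$ if it is a sum of $D$ tensors of the form $w_0\otimes\cdots\otimes w_N$.

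### 2.2 Tensor random projection

The data follow
$$y_j=\langle\mathcal B_0,\mathcal X_j\rangle+\varepsilon_j,\qquad \mathcal X_j\overset{iid}\sim\nu,\qquad \varepsilon_j\overset{iid}\sim\mathcal N(0,1),\tag{1}$$
with noise independent of the covariates. The covariates are observed only through
$$\mathcal Z_j=S\mathcal X_j,\qquad S=I_{p_0}\otimes H_1\otimes\cdots\otimes H_N,\qquad H_m\in\mathbb R^{q_m\times p_m}.\tag{2}$$
The matrices $H=(H_1,\dots,H_N)$ are known and independent of the data.

This covers the generalized tensor random projection of Casarin et al. (2026). Mode $0$ collects the preserved modes, with $p_0=1$ if there are none, and a jointly projected group counts as one mode. Put
$$q_*=\min_{1\le m\le N}q_m,\qquad \kappa=\sum_{m=1}^N\frac1{q_m}.$$

The main lower bound allows any law for $H$. For the upper bounds, all entries are independent and follow one of two laws:

- **(G)** the standard Gaussian law;
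- **(T)** the three-point law with mass $1/(2\psi)$ at each of $\pm\sqrt\psi$ and the rest at $0$, where $\psi\ge1$ (Achlioptas, 2003).

Set $\Delta=0$ under (G) and $\Delta=\sum_m e^{-c_\psi q_m}$ under (T), with $c_\psi>0$ as in Lemma 6. The constant $C$ is absolute under (G) and depends only on $\psi$ under (T).

### 2.3 Model properties

Under (G), the normalized map $S/\sqrt{q_1\cdots q_N}$ multiplies the squared norm of a rank-one tensor by $\prod_m(\chi^2_{q_m}/q_m)$. This factor tends to zero in probability as $\kappa\to\infty$. It also fails to concentrate when $q_1=1$, however large the other $q_m$ are. A lower bound on $\prod_mq_m$ alone therefore cannot guarantee that distances are preserved.

The usual analysis of compressed regression takes the coefficient $\mathcal B=S\mathcal B_0/\prod_m q_m$. For a unit rank-one $\mathcal B_0$ and $\Sigma=\mathcal B_0\mathcal B_0^\top$, this gives
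$$\mathbb E\|S^\top\mathcal B-\mathcal B_0\|_\Sigma^2=\prod_m(1+2/q_m)-1\ge e^\kappa-1 .$$
A better choice of coefficient removes the accumulation over modes.

**Proposition 1 (Approximation at every order).** *Under (G) or (T), for every positive semidefinite $\Sigma$, every $\mathcal B_0$ and every integer $D\ge1$,*
$$\mathbb E\inf_{\operatorname{rank}\mathcal B\le D}\|S^\top\mathcal B-\mathcal B_0\|_\Sigma^2\le C\Big(\frac1{q_*}+\frac1D+\Delta\Big)\operatorname{tr}(\Sigma)\,\|\mathcal B_0\|^2 .$$

Here $\Sigma$ need not be separable, and $\mathcal B_0$ may have any rank.

### 2.4 Prior distribution

Let $\lambda_0$ be uniform on $\{\sqrt{p_0}\,e_i:i\le p_0\}$. For $m\ge1$, let $\lambda_m$ be uniform on the unit sphere of $\mathbb R^{q_m}$ under (G), and uniform on its standard basis under (T). Let $\lambda$ be their product, and write $w=w_0\otimes\cdots\otimes w_N$.

Let $\mathcal Z_{n+1}$ be the compressed covariate at which a prediction is required. Define
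$$g(w)=\frac1{n+1}\sum_{j=1}^{n+1}\langle w,\mathcal Z_j\rangle^2+\frac{\|S^\top w\|^2}{p},\qquad \pi(dw)\propto g(w)\lambda(dw).\tag{3}$$
The prior $\Pi$ is
$$\mathcal B=\frac1D\sum_{k=1}^D\alpha_k\frac{w^{(k)}}{\sqrt{g(w^{(k)})}},\qquad (w^{(k)},\alpha_k)\overset{iid}\sim\pi\otimes\mathcal N(0,1),\qquad D=\Big\lceil\sqrt{\tfrac n{1+\kappa}}\Big\rceil.\tag{4}$$
If $S=0$, set $\mathcal B=0$.

Like Zellner's (1986) $g$-prior, $\Pi$ depends on covariates but not on responses. It uses only $H$ and the compressed covariates. Under (T), it selects $D$ entries of the compressed tensor, with probabilities proportional to their regularized second moments.

## 3 Posterior prediction

Let $\Pi_k$ be the posterior obtained from $\Pi$ and the first $k$ responses under the working model $y_j\sim\mathcal N(\langle\mathcal B,\mathcal Z_j\rangle,1)$. With $\phi$ the standard normal density, define
$$\hat f_k(y\mid\mathcal Z)=\int\phi(y-\langle\mathcal B,\mathcal Z\rangle)\,\Pi_k(d\mathcal B),\qquad \hat f_\Pi(y)=\frac1{n+1}\sum_{k=0}^n\hat f_k(y\mid\mathcal Z_{n+1}).\tag{5}$$
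Averaging successive predictive densities is a device of Barron (1987); see also Yang and Barron (1999).

## 4 Posterior Consistency

### 4.1 Notation and background

Let $\mathcal P$ be the set of pairs $(\nu,\mathcal B_0)$ with $\|\mathcal B_0\|\le1$ and $\|\mathcal X\|\le1$ almost surely. A *prediction rule* is a possibly randomized density $\hat f$ computed from $H$, $(y_j,\mathcal Z_j)_{j\le n}$ and $\mathcal Z_{n+1}$. Its risk is
$$R(\hat f;\nu,\mathcal B_0)=\mathbb E\int\Big(\sqrt{\hat f(y)}-\sqrt{f_0(y\mid\mathcal X_{n+1})}\Big)^2dy,$$
where $f_0(y\mid\mathcal X)=\phi(y-\langle\mathcal B_0,\mathcal X\rangle)$ and the expectation includes $H$.

This is the expected square of the integrated Hellinger distance $d$ used by Casarin et al. (2026). Their assumptions differ from ours: they bound the covariate entries and the $\ell_1$ norm of $\mathcal B_0$, and impose conditions on the projected covariates. The results below describe what can be achieved uniformly over $\mathcal P$. Define
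$$\mathfrak r=\min\Big\{1,\ \frac1{q_*}+\sqrt{\frac{1+\kappa}n}\Big\}.$$

### 4.2 Posterior results

**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Suppose $p_m\ge4q_m$ for $1\le m\le N$. For every $n\ge1$, every joint law of $H$ and every prediction rule,*
$$\sup_{\mathcal P}R(\hat f;\nu,\mathcal B_0)\ge c\,\mathfrak r .$$
*Under (T), the supremum is also at least $c\min\{1,\sum_m3^{-q_m}\}$.*

**Theorem 3 (Upper bound).** *Under (G) or (T), for all $n,N\ge1$ and all mode sizes,*
$$\sup_{\mathcal P}R(\hat f_\Pi;\nu,\mathcal B_0)\le C(\mathfrak r+\Delta).$$

The two proofs explain the role of $\kappa$. In the lower bound, compression randomizes the lengths of rank-one tensors. An important covariate can then be hidden among about $e^{\kappa/4}$ unimportant ones, and the responses must be used to find it.

The upper bound shows that nothing worse can happen. It builds useful rank-one features in the row space of $S$, one mode at a time. Relative to the prior, each mode costs only $O(1/q_m)$ in Kullback–Leibler divergence. The risk is then of order $1/q_*+1/D+D(1+\kappa)/n$, plus $\Delta$.

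**Corollary 4.** *Suppose $p_m\ge4q_m$ for $1\le m\le N$, and let $N$ and the mode sizes vary with $n$.*

*(a) Under (G), uniformly consistent prediction over $\mathcal P$ is possible if and only if $q_*\to\infty$ and $\kappa=o(n)$.*

*(b) Under (G), risk $O(n^{-1/2})$ is attainable over $\mathcal P$ if and only if $1/q_*=O(n^{-1/2})$ and $\kappa=O(1)$.*

*(c) For any law of $H$, suppose a posterior on conditional densities $f(y\mid\mathcal Z)$, computed from the compressed training data, satisfies*
$$\mathbb E\,\Pr[d(f,f_0)>4\epsilon_n\mid\text{data}]\le4e^{-n\epsilon_n^2/2}$$
*throughout $\mathcal P$, where $n\ge2$ and $n\epsilon_n^2\ge2\log n$. Then $\epsilon_n^2\ge c'\mathfrak r$ for an absolute $c'>0$. If also $\prod_mq_m\le n\epsilon_n^2$, then $\epsilon_n^2\ge c'n^{-1/(N+1)}$.*

Part (c) concerns bounds of the form given by Casarin et al. (2026). Up to a logarithm, its last condition is the one imposed by their entropy argument for the Gaussian prior. For three separately projected modes, that condition limits the squared rate over $\mathcal P$ to $n^{-1/4}$. Theorem 3 gives $n^{-1/2}$ when each $q_m$ is of order $\sqrt n$.

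**Example 1.** Under (G), take $N=n$ and $q_m=\lceil\sqrt n\rceil$. The normalized projection sends the norm of any fixed unit rank-one tensor to zero in probability. The prediction risk is nevertheless $O(n^{-1/4})$, and this is optimal when $p_m\ge4q_m$.

**Remark 1 (Model averaging).** Consider $L$ projections of the form (2) with the same grouping and sizes. Stacking their matrices mode by mode gives one projection from which all $L$ compressed tensors can be read. If $p_m\ge4Lq_m$, Theorem 2 therefore applies to any averaging or stacking scheme, with $q_m$ replaced by $Lq_m$.

## 5 Conclusion

Over Frobenius balls, and under fourfold compression of each projected mode, the minimax rate is $\mathfrak r$. The smallest compressed mode determines the approximation error. The number of modes enters only through the estimation error $\sqrt{(1+\kappa)/n}$.

The upper bound is proved for the predictive density (5). Whether the hierarchical prior of Casarin et al. (2026) attains the same rate remains open, and we make no claim about the cost of posterior sampling. Under (T), the constants in the exponents of the upper and lower bounds do not match.

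## Appendix A. Proofs of Theorem 2 and Corollary 4

### A.1 Reduction to squared error

For $|u|,|v|\le1$, the squared Hellinger distance between $\mathcal N(u,1)$ and $\mathcal N(v,1)$ is
$$2\big(1-e^{-(u-v)^2/8}\big)\ge(u-v)^2/6 .$$
Given $\hat f$, choose $\hat u\in[-1,1]$ so that $\mathcal N(\hat u,1)$ is closest to $\hat f$. The triangle inequality gives
$$\mathbb E(\hat u-\langle\mathcal B_0,\mathcal X_{n+1}\rangle)^2\le24R(\hat f;\nu,\mathcal B_0).$$
Let $\mathcal E$ be the supremum of the left side over $\mathcal P$, and put $s=\lceil\sqrt{n/(1+\kappa)}\rceil$. We prove
$$\mathcal E\ge\frac1{4q_*},\qquad \mathcal E\ge\frac1{256s}.\tag{6}$$
Since $1/s\ge\frac12\min\{1,\sqrt{(1+\kappa)/n}\}$, these imply $\mathcal E\ge\mathfrak r/516$.

Both bounds use distributions on $(\nu,\mathcal B_0)$ that do not depend on $H$. We may therefore fix $H$ and any randomization of the rule.

If $E\subset\mathbb R^{p_m}$ has dimension $2q_m$, then $H_m=H_mP$ on $E$ for some orthogonal projection $P$ of $E$ with rank $q_m$. For $u$ uniform on the unit sphere of $E$, the variable $\|Pu\|^2$ is $\mathrm{Beta}(q_m/2,q_m/2)$ and is independent of $Pu/\|Pu\|$.

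### A.2 The approximation term

Choose $m$ with $q_m=q_*$, and take $E,P$ as above. Let $\mathcal X$ and $\mathcal B_0$ be rank-one tensors whose $m$th factors $u,v$ are independent and uniform on the unit sphere of $E$. All their other factors equal $e_1$.

The compressed test covariate is a function of $Pu$. Given $v$, $Pu$ and the training data, $\langle v,(I-P)u\rangle$ is symmetric about zero. Hence
$$\mathcal E\ge\mathbb E\langle v,(I-P)u\rangle^2=\frac{q_*}{(2q_*)^2}=\frac1{4q_*}.$$
This also proves the second bound in (6) if $q_*\le3$ or $s>4q_*$. From now on assume $q_*\ge4$ and $s\le4q_*\le p_1$.

### A.3 The estimation term

**Construction.** Put $\kappa'=\sum_{m\ge2}1/q_m$ and $K=\lceil e^{\kappa'/4}\rceil\le2^{N-1}$. For $m\ge2$, fix orthogonal subspaces $E_{m,0},E_{m,1}\subset\mathbb R^{p_m}$ of dimension $2q_m$. Assign distinct binary strings $(\sigma_m(i))_{m\ge2}$ to $i=1,\dots,K$.

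For $\ell\le s$ and $i\le K$, draw $u_{\ell im}$ independently and uniformly from the unit sphere of $E_{m,\sigma_m(i)}$. The tensors
$$\mathcal U_{\ell i}=e_1\otimes e_\ell\otimes u_{\ell i2}\otimes\cdots\otimes u_{\ell iN}$$
are orthonormal.

For each $\ell$, draw $(J_\ell,\tau_\ell)$ independently and uniformly from $\{1,\dots,K\}\times\{\pm1\}$. Set $\zeta_{\ell J_\ell}=1$. For $i\ne J_\ell$, let $\zeta_{\ell i}$ be a product over $m\ge2$ of independent $\mathrm{Beta}(q_m/2-1/8,\,1/8)$ variables. Its mean is $\prod_{m\ge2}(1-1/(4q_m))\le e^{-\kappa'/4}$.

With these choices fixed, define
$$\mathcal X=\frac1{4\sqrt s}\sum_{\ell,i}\xi_{\ell i}\sqrt{\zeta_{\ell i}}\,\mathcal U_{\ell i},\qquad \mathcal B_0=\frac1{\sqrt s}\sum_\ell\tau_\ell\,\mathcal U_{\ell J_\ell}.$$
The $\xi_{\ell i}$ are independent uniform signs, drawn afresh for each observation. Then
$$\|\mathcal B_0\|=1,\qquad \langle\mathcal B_0,\mathcal X\rangle=\frac1{4s}\sum_\ell\tau_\ell\xi_{\ell J_\ell}.$$
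Moreover, $\|\mathcal X\|^2=\sum_{\ell,i}\zeta_{\ell i}/(16s)$ does not depend on the signs and has mean at most $1/8$. By Markov's inequality, the event $\Omega=\{(\nu,\mathcal B_0)\in\mathcal P\}$ has probability at least $7/8$.

**What compression reveals.** For each $u_{\ell im}$, let $P$ be the projection attached to its subspace in A.1. Give the statistician the training responses, all signs $\xi$, all directions $Pu_{\ell im}/\|Pu_{\ell im}\|$, and the numbers
$$V_{\ell i}=\zeta_{\ell i}\prod_{m\ge2}\|Pu_{\ell im}\|^2 .$$
These determine every $\mathcal Z_j$. The signs and directions are independent of $(J,\tau,V)$, and the $V_{\ell i}$ are independent given $(J,\tau)$.

Write $b_m=q_m/2\ge2$ and $\epsilon=1/8$. The product of independent $\mathrm{Beta}(b-\epsilon,\epsilon)$ and $\mathrm{Beta}(b,b)$ variables is $\mathrm{Beta}(b-\epsilon,b+\epsilon)$. Thus $V_{\ell i}$ is a product of independent $\mathrm{Beta}(b_m,b_m)$ variables when $i=J_\ell$, and of independent $\mathrm{Beta}(b_m-\epsilon,b_m+\epsilon)$ variables otherwise.

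By symmetry of $\mathrm{Beta}(b,b)$ and the product formula for the gamma function,
$$\mathrm{KL}\big(\mathrm{Beta}(b,b)\,\|\,\mathrm{Beta}(b-\epsilon,b+\epsilon)\big)=\log\frac{\Gamma(b-\epsilon)\Gamma(b+\epsilon)}{\Gamma(b)^2}=-\sum_{k\ge0}\log\Big(1-\frac{\epsilon^2}{(b+k)^2}\Big).$$
The last expression is convex in $\epsilon^2$, vanishes at $0$, and equals $\log\frac b{b-1}\le2/b$ at $\epsilon^2=1$. For $b=b_m$ and $\epsilon=1/8$, it is therefore at most $1/(16q_m)$. By data processing, the divergence from the first law of $V_{\ell i}$ to the second is at most $\kappa'/16$.

**Identifying one group.** Fix $\ell$ and condition on $(J_{\ell'},\tau_{\ell'})$ for all $\ell'\ne\ell$. Let $P_{i,\tau}$ be the law of the revealed training data when $(J_\ell,\tau_\ell)=(i,\tau)$. Let $P_\circ$ be the law under which every $V_{\ell i}$ has the second distribution above and group $\ell$ contributes nothing to the responses. Since $\kappa\le\kappa'+1/4$ and $\kappa'\le4\log K$,
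$$\mathrm{KL}(P_{i,\tau}\|P_\circ)\le\frac{\kappa'}{16}+\frac n{32s^2}\le\frac{3\kappa'}{32}+\frac5{128}\le\frac38\log K+0.04 .$$

When the data follow $P_\circ$, any guess of the uniform pair $(J_\ell,\tau_\ell)$ is correct with probability $1/(2K)$. Suppose a guess were correct with probability at least $3/4$ in the actual experiment. By data processing, the average of the divergences above would be at least
$$\frac34\log\frac{3K}2-\frac14\log\Big(4-\frac2K\Big)\ge\frac12\log K+0.13,$$
where we used $2-1/K\le K$. This is a contradiction. Every guess is therefore wrong with probability at least $1/4$.

**From identification to prediction.** Given the revealed training data, $\hat u$ is a function of the test signs $\xi$. Let $\hat c_{\ell i}=\mathbb E_\xi[\hat u\,\xi_{\ell i}]$. Bessel's inequality gives
$$\mathbb E_\xi(\hat u-\langle\mathcal B_0,\mathcal X_{n+1}\rangle)^2\ge\sum_\ell\Big\|\hat c_\ell-\frac{\tau_\ell}{4s}e_{J_\ell}\Big\|^2 .$$
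Guess $(J_\ell,\tau_\ell)$ by rounding $\hat c_\ell$ to the nearest point $\pm e_i/(4s)$. Distinct such points are at least $\sqrt2/(4s)$ apart, so a wrong guess contributes at least $1/(32s^2)$.

For each $\ell$, the probability that the guess is wrong and $\Omega$ occurs is at least $1/4-1/8$. Hence
$$\mathcal E\ge s\cdot\frac1{32s^2}\cdot\frac18=\frac1{256s},$$
which completes (6).

### A.4 Three-point projections

Let $u_m=(e_1+e_2)/\sqrt2$, $\mathcal B_0=e_1\otimes u_1\otimes\cdots\otimes u_N$ and $\mathcal X=\xi\mathcal B_0$, where $\xi$ is a uniform sign. Two independent entries with law (T) sum to zero with probability at least $1/3$. Hence $S\mathcal B_0=0$ with probability at least
$$1-\exp\Big(-\sum_m3^{-q_m}\Big)\ge\frac12\min\Big\{1,\sum_m3^{-q_m}\Big\}.$$
On this event the test sign is unobserved, and the conditional mean squared error is at least one. This completes the proof of Theorem 2. ∎

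### A.5 Proof of Corollary 4

Parts (a) and (b) follow from Theorems 2 and 3. For (c), predict with one draw from the posterior. Since $d^2\le2$, its risk is at most $16\epsilon_n^2+8/n\le22\epsilon_n^2$. Theorem 2 gives $\epsilon_n^2\ge c'\mathfrak r$, and we may take $c'\le1$. Under the last condition,
$$\epsilon_n^2\ge c'/q_*\ge c'(n\epsilon_n^2)^{-1/N},$$
and rearranging gives the claim. ∎

## Appendix B. Selecting a direction in one mode

The upper bounds use length-squared sampling (Frieze et al., 2004), carried out one mode at a time as in tensor sampling algorithms such as Malik (2022). Here the selected vector must also lie in the row space of a given random matrix. The selection must be exactly unbiased, since a bias in each mode could accumulate.

In this appendix we drop the mode index. Write $h=H^\top w$, and let $\mathbb E_\lambda$ denote expectation when $w\sim\lambda$ is independent of $H$.

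**Definition 1.** The pair $(H,\lambda)$ *admits $(\theta,\delta)$-selection* if the following holds for every positive definite $\rho$ of trace one. With $a=h^\top\rho h$, there is a weight $r=r(H,w)\ge0$ such that $M=\int r\,hh^\top d\lambda$ satisfies:

- **(S1)** $\mathbb EM=I$, and $\operatorname{tr}(\rho M)\le1+\delta$ almost surely;
- **(S2)** $\mathbb E_\lambda[a\,r\log r]\le\theta$;
- **(S3)** $\mathbb E(\operatorname{tr}AM)^2\le\theta\,\mathbb E_\lambda[r\,(h^\top Ah)^2/a]$ for every symmetric $A$ of trace zero.

Points with $h=0$ contribute zero throughout. The preserved mode admits $(0,0)$-selection with $r=1$.

Given (S1), we have $\mathbb E_\lambda[ar]=\mathbb E_\lambda a=1$. Since $r\log r\le r(r-1)$, condition (S2) follows from
$$\mathbb E_\lambda[a(r-1)^2]\le\theta.\tag{7}$$

### B.1 Gaussian projections

The next proof uses the fact that size-biasing a chi-squared variable adds two degrees of freedom. Dereziński et al. (2022) use the Wishart version of this fact for volume-rescaled sampling.

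**Lemma 5.** *Under (G) with $q\ge10$, the pair $(H,\lambda)$ admits $(4/q,0)$-selection.*

*Proof.* Take a spectral decomposition $\rho=\sum_k\rho_ku_ku_k^\top$. Put
$$z_k=Hu_k,\qquad s_k=\langle w,z_k\rangle^2=\langle h,u_k\rangle^2,\qquad b_k=\|z_k\|^2-s_k .$$
Then $a=\sum_k\rho_ks_k$. Define
$$r=\sum_k\frac{\rho_ks_k}{a}\cdot\frac{q-3}{b_k}.$$
For fixed $w$, the vector $h$ is standard Gaussian and independent of the variables $b_k\sim\chi^2_{q-1}$. Therefore $\mathbb E[r\mid h]=1$ and, by convexity, $\mathbb E[r^2\mid h]\le(q-3)/(q-5)$. This gives $\mathbb EM=I$, and bounds the left side of (7) by $2/(q-5)\le4/q$.

By rotation and scale invariance, $\int(q-3)(s_k/b_k)\,d\lambda$ does not depend on $z_k\ne0$. Its expectation is one, so it equals one. Hence $\operatorname{tr}(\rho M)=1$, and $ar\,d\lambda$ is a probability measure.

This measure can be sampled as follows. Choose $k$ with probability $\rho_k$, a uniformly random three-dimensional subspace $E\subset\mathbb R^q$, and a uniform sign. Set
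$$w=\pm P_Ez_k/\|P_Ez_k\|.$$
To check this, fix $H$ and $k$, and let $\beta=s_k/\|z_k\|^2$. Under $\lambda$, it is $\mathrm{Beta}(\frac12,\frac{q-1}2)$. Weighting by $s_k/b_k=\beta/(1-\beta)$ makes it $\mathrm{Beta}(\frac32,\frac{q-3}2)$, which is also its law under the sampling scheme. Both laws of $w$ are invariant under orthogonal maps preserving the line through $z_k$, so they coincide.

Now take $\ell=\lfloor q/3\rfloor\ge q/4$ mutually orthogonal three-dimensional subspaces $E_1,\dots,E_\ell$ from a uniformly random orthonormal basis. Run the scheme in each, with independent indices and signs, to obtain $h^{(j)}=H^\top w^{(j)}$.

Given the subspaces, $h^{(j)}$ depends on $H$ only through $P_{E_j}H$. These matrices are independent, and the law of $h^{(j)}$ does not depend on the subspaces. The $h^{(j)}$ are therefore i.i.d.

For $\varphi(h)=h^\top Ah/h^\top\rho h$,
$$\operatorname{tr}AM=\mathbb E\Big[\frac1\ell\sum_j\varphi(h^{(j)})\,\Big|\,H\Big].$$
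Each $\varphi(h^{(j)})$ has mean $\operatorname{tr}A=0$ and second moment $\mathbb E_\lambda[r(h^\top Ah)^2/a]$. Jensen's inequality gives (S3). ∎

### B.2 Three-point projections

We use the following consequence of hypercontractivity (O'Donnell, 2014, Chapter 10). A polynomial of degree at most two in independent finitely supported variables has $L^2$ norm at most a constant times its $L^1$ norm. The constant depends only on the smallest positive atom probability. Thus there is $\Gamma=\Gamma(\psi)\ge1$ such that, for a row $h$ with law (T) and every symmetric $A$,
$$\|F\|_2\le\Gamma\|F\|_1,\qquad F=h^\top Ah.\tag{8}$$

**Lemma 6.** *Under (T) with $q\ge32\Gamma^3$, the pair $(H,\lambda)$ admits $(C/q,\,4e^{-c_\psi q})$-selection, where $c_\psi=1/(32\Gamma^2)$.*

*Proof.* Let $h_1,\dots,h_q$ be the rows, $a_i=h_i^\top\rho h_i$ and $\bar a=q^{-1}\sum_ia_i$. Then $\mathbb Ea_i=1$ and $\mathbb Ea_i^2\le\Gamma^2$. We construct weights $r_i=r(H,e_i)$ by self-normalization and then correct their bias.

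*Step 1: self-normalized weights.* Put $r'=1/\max\{\bar a,1/2\}$ and $\omega(h)=\mathbb E[r'\mid h_1=h]$. Checking the cases $\bar a\ge1/2$ and $\bar a<1/2$ gives
$$0\le r'-2+\bar a\le2(\bar a-1)^2,\qquad \bar a(r'-1)^2\le2(\bar a-1)^2.\tag{9}$$
Thus $|\mathbb E\omega-1|\le2\Gamma^2/q$. Since $r'$ is symmetric in the independent rows and is $4$-Lipschitz in $\bar a$,
$$\operatorname{Var}\omega\le q^{-1}\operatorname{Var}r'\le16\Gamma^2/q^2 .$$
Consequently $\|\omega-1\|_2\le6\Gamma^2/q$.

Set $\eta=12\Gamma^3/q\le1/2$, and define $\omega'$ by $(1-\eta)\omega+\eta\omega'=1$. Then $\|\omega'-1\|_2\le1/(2\Gamma)$.

*Step 2: a bounded correction.* Put $\Lambda=16\Gamma^2$. We claim that there is a function $\omega''$ with
$$0\le\omega''\le2\cdot\mathbf 1_{\{a\le\Lambda\}},\qquad \mathbb E[\omega''hh^\top]=\mathbb E[\omega'hh^\top].$$
The matrices $\mathbb E[\omega''hh^\top]$ allowed by the first condition form a compact convex set. Its support function at $A$ is $2\mathbb E[F_+\mathbf 1_{\{a\le\Lambda\}}]$. By Cauchy–Schwarz, (8) and $\Pr(a>\Lambda)\le1/\Lambda$,
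$$\mathbb E[\omega'F]\le\mathbb EF+\tfrac12\|F\|_1=2\mathbb EF_+-\tfrac12\|F\|_1,$$
$$2\mathbb E[F_+\mathbf 1_{\{a>\Lambda\}}]\le2\|F\|_2/\sqrt\Lambda\le\tfrac12\|F\|_1 .$$
So $\mathbb E[\omega'F]$ never exceeds the support function, which proves the claim.

Let $\mu''=\mathbb E[a\omega'']$. Then $\eta\mu''=1-(1-\eta)\mathbb E[\bar ar']$. We have $0\le\bar ar'\le1$, with $\bar ar'=1$ when $\bar a\ge1/2$. The inequality $\mathbb Ee^{-xa}\le e^{-x+x^2\Gamma^2/2}$ for $x\ge0$ gives $\Pr(\bar a<1/2)\le e^{-q/(8\Gamma^2)}$. Hence
$$\eta\le\eta\mu''\le\eta+e^{-q/(8\Gamma^2)}.\tag{10}$$

*Step 3: the weights.* Given $H$, mark each row $i$ independently with probability $a_i\omega''(h_i)/(2\Lambda)\le1$. Unconditionally, the marks are independent with probability $\pi_0=\mu''/(2\Lambda)\ge c_\psi$.

Let $L_i$ count the marked rows other than $i$, and put
$$\varrho=1-(1-\pi_0)^q\ge1-e^{-c_\psi q}\ge\tfrac12,\qquad Y_i=\frac{q\pi_0}\varrho\,\mathbb E\Big[\frac1{1+L_i}\,\Big|\,H\Big].$$
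The variable $Y_i$ is independent of $h_i$. The binomial formulas
$$\mathbb E\frac1{1+L_i}=\frac\varrho{q\pi_0},\qquad \mathbb E\frac1{(1+L_i)(2+L_i)}\le\frac1{q(q+1)\pi_0^2}$$
give $\mathbb EY_i=1$ and $\mathbb EY_i^2\le2/\varrho^2\le8$. Define
$$r_i=(1-\eta)r'+\eta\,\omega''(h_i)Y_i .$$

*Step 4: verification.* By construction, $\mathbb EM=\mathbb E[((1-\eta)\omega+\eta\omega')hh^\top]=I$. Also
$$\frac1q\sum_ia_i\omega''(h_i)Y_i=\frac{\mu''}\varrho\,\mathbb E\Big[\sum_i\frac{\mathbf 1_{\{i\text{ marked}\}}}{1+L_i}\,\Big|\,H\Big]\le\frac{\mu''}\varrho .$$
With (10), this gives
$$\operatorname{tr}(\rho M)\le1-\eta+\frac{\eta\mu''}{\varrho}\le\frac{1+e^{-c_\psi q}}{1-e^{-c_\psi q}}\le1+4e^{-c_\psi q},$$
which proves (S1).

By convexity, symmetry of the rows and (9),
$$\mathbb E[a_1(r_1-1)^2]\le\mathbb E[\bar a(r'-1)^2]+\eta\,\mathbb E[a_1(\omega''(h_1)Y_1-1)^2]\le\frac{2\Gamma^2}q+33\eta .$$
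This proves (7) with $\theta=C/q$.

Finally, let $\operatorname{tr}A=0$, so that the $F_i=h_i^\top Ah_i$ are i.i.d. and centered. Using $r'\le2$, $\omega''\le2$ and $\mathbb EY_i^2\le8$,
$$\mathbb E(\operatorname{tr}AM)^2\le(8/q+64\eta^2)\|F\|_2^2 .$$
Since $\mathbb E[r_1a_1]=1$, Cauchy–Schwarz and (8) give
$$\big(\mathbb E[r_1F_1^2/a_1]\big)^{1/2}\ge\mathbb E[r_1|F_1|]\ge\tfrac12\big(\|F\|_1-\|\omega-1\|_2\|F\|_2\big)\ge\frac{\|F\|_2}{4\Gamma}.$$
The last two displays prove (S3). ∎

## Appendix C. Proofs of Proposition 1 and Theorem 3

Both results are trivial, after enlarging $C$, if $q_*$ is below the threshold of the relevant lemma or if $\Delta>1/8$. Indeed, one may take $\mathcal B=0$ in Proposition 1, and the risk never exceeds $2$.

We may therefore assume that each mode $m=0,\dots,N$ admits $(\theta_m,\delta_m)$-selection, with
$$\theta_*:=\max_m\theta_m\le C/q_*,\qquad \Theta:=\sum_m\theta_m\le C\kappa,\qquad \delta:=\sum_m\delta_m=4\Delta\le\tfrac12 .$$

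### C.1 Combining the modes

Fix a positive definite $\Sigma$ with trace $t$. Write $x=S^\top w=h_0\otimes\cdots\otimes h_N$, and set
$$g(w)=x^\top\Sigma x,\qquad G=\int g\,d\lambda,\qquad \pi=g\lambda/G .$$
Since $\mathbb E_\lambda xx^\top=I$, we have $\mathbb EG=t$. Also, $G=0$ exactly when $S=0$. On that event, the measure $Q$, the coefficient $\mathcal B$ and the divergences from the prior below are taken to be zero.

**Lemma 7.** *There is a measure $Q\ll\pi$, depending on $H$, whose mass $\mu$ satisfies $\mu\le2$ and $\mathbb E\mu=1$, and for which*
$$\mathbb E\int\log\frac{dQ}{\mu\,d\pi}\,dQ\le\Theta.\tag{11}$$
*Moreover, $\bar T=\int t\,xx^\top g^{-1}dQ$ satisfies $\mathbb E\bar T=I$ and, for every $\mathcal B_0$,*
$$\mathbb E\|\bar T\mathcal B_0-\mathcal B_0\|_\Sigma^2\le4(\theta_*+\delta)\,t\,\|\mathcal B_0\|^2.\tag{12}$$

*Proof. Construction.* Let $g_{-1}=1$ and
$$g_m=t^{-1}\operatorname{tr}\big[\Sigma\,(h_0h_0^\top\otimes\cdots\otimes h_mh_m^\top\otimes I)\big].$$
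For nonzero $h_0,\dots,h_{m-1}$, this is a positive definite quadratic form in $h_m$ with trace $g_{m-1}$. Thus
$$a_m:=g_m/g_{m-1}=h_m^\top\rho_mh_m,$$
where $\rho_m$ is positive definite, has trace one, and depends only on $h_0,\dots,h_{m-1}$.

Let $r_m$ and $M_m$ be given by Definition 1 for $\rho_m$. The weights can be chosen measurably. Under (G) use a measurable spectral decomposition, and under (T) only finitely many $\rho_m$ occur. Define
$$Q_m(dw_0,\dots,dw_m)=\prod_{k\le m}a_kr_k\,\lambda_k(dw_k),\qquad T_m=\bigotimes_{k\le m}\frac{h_kh_k^\top}{a_k}\otimes I,$$
and put $Q=Q_N$. Then $T_N=t\,xx^\top/g$.

By (S1), every $Q_m$ has mass at most $e^\delta\le2$. Integrating out the independent modes in reverse order shows that its expected mass is one and that $\mathbb E\bar T=I$.

*Proof of (11).* Since $\prod_ma_m=g/t$, we have $dQ/d\pi=(G/t)\prod_mr_m$. Hence
$$\int\log\frac{dQ}{\mu\,d\pi}\,dQ=\sum_m\int\log r_m\,dQ+\mu\log\frac G{t\mu}\le\sum_m\int\log r_m\,dQ+\frac Gt-\mu .$$
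The last two terms cancel in expectation. In the $m$th summand, integrate out the later modes by (S1), apply (S2) to mode $m$, and then integrate out the earlier modes. This bounds its expectation by $\theta_m$. Fubini's theorem applies because $ar\log r\ge-a/e$.

*Proof of (12).* Consider first a single mode and an arbitrary symmetric $A$. Write $A=A_0+(\operatorname{tr}A)\rho_m$, so that $\operatorname{tr}A_0=0$. By (S1), $\operatorname{Var}(\operatorname{tr}\rho_mM_m)\le\delta_m$ and
$$\mathbb E_\lambda\frac{r_m(h_m^\top A_0h_m)^2}{a_m}=\mathbb E_\lambda\frac{r_m(h_m^\top Ah_m)^2}{a_m}-(\operatorname{tr}A)^2 .$$
Together with (S3), this gives
$$\mathbb E(\operatorname{tr}AM_m-\operatorname{tr}A)^2\le2\theta_m\Big[\mathbb E_\lambda\frac{r_m(h_m^\top Ah_m)^2}{a_m}-(\operatorname{tr}A)^2\Big]+2\delta_m(\operatorname{tr}A)^2,\tag{13}$$
and the bracket is nonnegative.

Fix a vector $\gamma$, and put
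$$F_m=\gamma^\top T_m\mathcal B_0,\qquad \bar F_m=\int F_m\,dQ_m,\qquad v_m=\mathbb E\int F_m^2\,dQ_m,$$
where $T_{-1}=I$ and $Q_{-1}$ is a unit mass. Given the earlier modes, $F_m=h_m^\top Ah_m/a_m$ for a symmetric $A$ with $\operatorname{tr}A=F_{m-1}$. Therefore
$$\bar F_m-\bar F_{m-1}=\int(\operatorname{tr}AM_m-\operatorname{tr}A)\,dQ_{m-1}.$$
By (S1), these are martingale differences with respect to $H_1,H_2,\dots$. Cauchy–Schwarz, the mass bound and (13) give
$$\mathbb E(\bar F_m-\bar F_{m-1})^2\le4\theta_m(v_m-v_{m-1})+4\delta_mv_{m-1},\qquad v_m\ge v_{m-1}.$$
After bounding $\theta_m$ by $\theta_*$, the first terms telescope. Hence
$$\mathbb E(\bar F_N-\gamma^\top\mathcal B_0)^2\le4(\theta_*+\delta)v_N .$$
Sum this over the columns $\gamma$ of $\Sigma^{1/2}$. The corresponding $v_N$ add up to
$$\mathbb E\int\|T_N\mathcal B_0\|_\Sigma^2\,dQ=\mathbb E\int\frac{t^2\langle x,\mathcal B_0\rangle^2}g\,dQ=t\,\mathcal B_0^\top(\mathbb E\bar T)\mathcal B_0=t\|\mathcal B_0\|^2 .$$
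This proves (12). ∎

### C.2 A comparison law and proof of Proposition 1

Let $\Pi^\circ=\pi\otimes\mathcal N(0,1)$. Define a probability law for $(w,\alpha)$ by
$$\widetilde\Pi^\circ(dw,d\alpha)=\tfrac12Q(dw)\,\mathcal N\Big(\frac{2t\langle x,\mathcal B_0\rangle}{\sqrt g},1\Big)(d\alpha)+\Big(1-\frac\mu2\Big)\Pi^\circ(dw,d\alpha).$$
Put $b=t\,\mathcal B_0^\top\bar T\mathcal B_0$, so that $\mathbb Eb=t\|\mathcal B_0\|^2$.

Under $\widetilde\Pi^\circ$, the vector $\alpha x/\sqrt g$ has mean $\bar T\mathcal B_0$. Its squared $\Sigma$-norm is $\alpha^2$, which has mean $1+2b$. Convexity and the chain rule for divergence give
$$\mathrm{KL}(\widetilde\Pi^\circ\|\Pi^\circ)\le\frac12\int\log\frac{dQ}{\mu\,d\pi}\,dQ+b .$$

For any $D\ge1$, let $\widetilde\Pi$ and $\Pi$ be the $D$-fold products of $\widetilde\Pi^\circ$ and $\Pi^\circ$, and form $\mathcal B$ as in (4). The bias–variance decomposition and Lemma 7 yield
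$$\mathbb E\int\|S^\top\mathcal B-\mathcal B_0\|_\Sigma^2\,d\widetilde\Pi\le4(\theta_*+\delta)\,t\|\mathcal B_0\|^2+\frac{1+2t\|\mathcal B_0\|^2}D,\tag{14}$$
$$\mathbb E\,\mathrm{KL}(\widetilde\Pi\|\Pi)\le D\big(\Theta/2+t\|\mathcal B_0\|^2\big).\tag{15}$$

For Proposition 1, rescale so that $t=\|\mathcal B_0\|=1$. Since $\mathcal B$ has rank at most $D$, (14) proves the result for positive definite $\Sigma$. For singular $\Sigma$, apply it to $\Sigma+\epsilon I$ and let $\epsilon\downarrow0$. ∎

### C.3 Proof of Theorem 3

We may assume $1+\kappa\le n$, since otherwise $\mathfrak r=1$. Condition on $\mathcal X_1,\dots,\mathcal X_{n+1}$, and take
$$\Sigma=\frac1{n+1}\sum_{j=1}^{n+1}\mathcal X_j\mathcal X_j^\top+\frac Ip .$$
This matrix is positive definite, is independent of $H$, and has trace $t\le2$. With this choice, $g$, $\pi$ and $\Pi$ are those of (3) and (4).

Given the covariates and $H$, let $P_0$ be the true law of $(y_1,\dots,y_{n+1})$, and let $P_\Pi$ be its marginal law under the prior. Jensen's inequality, applied after changing measure from $\Pi$ to $\widetilde\Pi$, gives
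$$\mathrm{KL}(P_0\|P_\Pi)\le\mathrm{KL}(\widetilde\Pi\|\Pi)+\frac12\int\sum_{j=1}^{n+1}\langle S^\top\mathcal B-\mathcal B_0,\mathcal X_j\rangle^2\,d\widetilde\Pi .$$
By (14) and (15),
$$\frac{\mathbb E\,\mathrm{KL}(P_0\|P_\Pi)}{n+1}\le\frac{D(2+\Theta/2)}{n+1}+4(\theta_*+\delta)+\frac5{2D}.\tag{16}$$

The chain rule expresses $\mathbb E\,\mathrm{KL}(P_0\|P_\Pi)$ as
$$\sum_{k=0}^n\mathbb E\,\mathrm{KL}\big(f_0(\cdot\mid\mathcal X_{k+1})\,\|\,\hat f_k(\cdot\mid\mathcal Z_{k+1})\big).$$
The prior is symmetric in all $n+1$ covariates. Exchanging $\mathcal X_{k+1}$ and $\mathcal X_{n+1}$ therefore preserves both $\Pi_k$ and the joint law of the covariates and the first $k$ responses. So each summand may be evaluated at $\mathcal X_{n+1}$ instead.

Divergence is convex and dominates squared Hellinger distance. Hence $R(\hat f_\Pi;\nu,\mathcal B_0)$ is at most the right side of (16). Finally,
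$$\sqrt{\frac n{1+\kappa}}\le D\le2\sqrt{\frac n{1+\kappa}},$$
so that right side is at most $C\big(1/q_*+\sqrt{(1+\kappa)/n}+\Delta\big)$. The risk is also at most $2$, and the theorem follows. ∎
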